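# Debiased MMDCP: Minimax Optimal Approximation of Oracle Conformal $p$-Values with Finite-Sample Coverage in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin et al. (2025) introduced Modified Mahalanobis Distance Conformal Prediction (MMDCP) for classification with outlier detection. Their main theorem bounds the gap between empirical and oracle conformal $p$-values by a multiple of $\sqrt{\log n/n}$, whatever the dimension $p$. We show that this bound fails for the uniform distribution on a cube once $p/(n\log n)\to\infty$. We then construct a debiased procedure that has finite-sample coverage and uses no sample splitting. For bounded features with arbitrary dependence, its gap is at most $C\kappa\sqrt{t/n}$ with probability $1-e^{-t}$, where $\kappa$ is a normalized bound on the density of the oracle score. This holds at every test point in the range of the features, outliers included, when $\log p\le cn$. For inliers it holds in every dimension, given rough bounds on the feature scales. Matching lower bounds show that the dependence on $n$, $t$ and $\kappa$ is minimax optimal, and that no procedure is consistent at outliers when $\log p\ge Cn$. We also obtain convergence rates for the prediction sets and a variant with finite-sample class-wise FDR control.

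*Keywords:* Modified Mahalanobis distance, Full conformal inference, Bias reduction, U-statistics, Minimax lower bounds

## 1 Introduction

This paper concerns set-valued classification with outlier detection when the number $p$ of features may far exceed the number $n$ of labeled observations in a class. Conformal prediction (Vovk et al., 2005) converts a symmetric nonconformity score into a valid $p$-value for class membership. Validity does not say how far this $p$-value lies from the one we would compute if the parameters in the score were known. We determine how small that distance can be made for the diagonal Mahalanobis score.

Conformal classifiers have been built from estimated class probabilities (Sadinle et al., 2019) and density ratios (Guan and Tibshirani, 2022). False discovery rate (FDR) control for conformal outlier detection is due to Bates et al. (2023), with extensions by Marandon et al. (2024) and Lee et al. (2026). In regression, Lei et al. (2018) compare conformal and oracle intervals under stability assumptions on the fitted model.

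The closest work is that of Lin et al. (2025). Their method, MMDCP, inserts sample means and variances into a diagonal Mahalanobis distance of the kind studied by Ro et al. (2015). Their Theorem 2 states that the resulting $p$-value $\hat p$ of an inlier and its oracle counterpart $p_o$ satisfy
$$
\mathbb P\Big\{|\hat p-p_o|\ge 4\big(\sqrt a+\tfrac{2a}{3}\big)\sqrt{\log n/n}\Big\}\le 2n^{-a},\qquad a\ge2,\ n\ge3. \tag{1}
$$
There are three hypotheses: the correlation matrix $R$ has $\operatorname{tr}(R^2)$ of order $p$, the largest feature is bounded in probability, and the variances are bounded below. No relation between $p$ and $n$ is imposed. Section 4 shows that (1) meets two obstacles. The plug-in score has a bias that accumulates over the coordinates. Also, when the oracle score is highly concentrated, no method can reproduce its ranks.

We propose Debiased MMDCP (D-MMDCP), which removes the first obstacle and pays the smallest possible price for the second. Our results go beyond those of Lin et al. in three ways.

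1. **Dimension.** For independent features with bounded densities, the gap is $O(\sqrt{t/n})$ with probability $1-e^{-t}$. MMDCP violates (1) beyond $p\asymp n\log n$. Our bound holds up to $p=e^{cn}$ without tuning, and for inliers in all dimensions with a capped score.
2. **Scope.** The general bound allows arbitrary dependence among the features and covers outlying test points. Coverage holds at every sample size.
3. **Optimality.** The rate is minimax optimal, and the exponential range of dimensions is the largest possible for outliers.

Several ingredients have precedents. The bias caused by estimated variances is known from high-dimensional mean testing (Feng et al., 2015). We estimate a reciprocal by a geometric series with independent factors, a Monte Carlo device studied by Moka et al. (2019). Chang and Kuchibhotla (2026) use U-statistics to debias general smooth functionals. Our contribution is a score whose errors, summed over any number of dependent coordinates, form a martingale with increments linear in the features and their squares, together with a sharp analysis of the resulting ranks.

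Section 2 defines the score and the algorithm. Section 3 gives the upper bounds. Section 4 compares the method with MMDCP and gives the lower bounds. Section 5 concludes, and the Appendix contains the remaining proofs.

## 2 D-MMDCP: Models and Algorithms

### 2.1 Models and Notation

There are $K$ inlier classes with laws $F_1,\dots,F_K$ on $\mathbb R^p$, and $n_k$ labeled observations from class $k$. Each of $m$ test observations comes from one of these classes or from an outlier law. All observations are independent, and we condition on their labels.

Classes are treated one at a time, so we usually drop the index $k$. Thus $X_1,\dots,X_n$, with $n\ge4$, are independent with law $F$. Coordinate $j$ has mean $\mu_j$ and variance $\sigma_j^2>0$. An *inlier* is a further independent draw $X_0\sim F$.

### 2.2 Conformal Prediction

The oracle score and oracle $p$-value are
$$
s(x)=\sum_{j=1}^p\frac{(x_j-\mu_j)^2}{\sigma_j^2},\qquad
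p_o(x)=\frac{1+\sum_{i=1}^n\mathbb 1\{s(X_i)\ge s(x)\}}{n+1}.
$$
The oracle prediction set at level $\alpha\in(0,1)$ is $C_o(x)=\{k:p_{ok}(x)>\alpha\}$. The MMDCP $p$-value $\hat p(x)$ replaces $\mu_j$ and $\sigma_j^2$ by the sample mean $\bar X_j$ and the unbiased sample variance $\hat\sigma_j^2$ of $X_{1j},\dots,X_{nj}$.

### 2.3 Nonconformity Score Based on a Debiased Distance

A bias of order $1/n$ in each coordinate can shift the score by $p/n$, while the spread of the score may be only $\sqrt p$. We therefore estimate each summand with exponentially small bias.

Put $h=\lfloor n/4\rfloor$. For $y\in\mathbb R^n$ and a permutation $\pi$ of $\{1,\dots,n\}$, let
$$
d^\pi_l=\tfrac12\big(y_{\pi(2l-1)}-y_{\pi(2l)}\big)^2,\qquad 1\le l\le h .
$$
For $z\in\mathbb R$ and a function $H$ of $h$ variables, define
$$
U_H(z;y)=\frac1{n!}\sum_\pi\big(z-y_{\pi(2h+1)}\big)\big(z-y_{\pi(2h+2)}\big)H(d^\pi). \tag{2}
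$$
If the entries of $y$ are independent with mean $\mu$ and variance $\sigma^2$, the product of the first two factors is unbiased for $(z-\mu)^2$. To estimate $1/\sigma^2$ we take
$$
H_T(d)=(h+1)\int_0^T\prod_{l=1}^h(1-ud_l)\,du,
$$
whose mean is $\{1-(1-T\sigma^2)^{h+1}\}/\sigma^2$.

Let $D=\max_l y_l-\min_l y_l$. Set $\psi(z;y)=U_{H_T}(z;y)$ with $T=2/D^2$, and $\psi=0$ if $D=0$. The **debiased score** of $x$ relative to a sample $\mathbf Y$ of $n$ vectors is
$$
\tilde s(x;\mathbf Y)=\sum_{j=1}^p\psi(x_j;\mathbf Y_{\cdot j}). \tag{3}
$$
It has no tuning parameter, and it is invariant under shifts and rescalings of each coordinate.

The sum over permutations need not be enumerated. Write $m_1,m_2$ for the first two moments. Then $U_{H_T}$ is the U-statistic for the polynomial
$$
(z-m_1)^2\,T\sum_{l=0}^h\{1-T(m_2-m_1^2)\}^l .
$$
To evaluate it, replace each monomial $m_1^am_2^b$ by $a!\,b!\,(n-a-b)!/n!$ times the coefficient of $u^aw^b$ in $\prod_l(1+uy_l+wy_l^2)$. This takes $O(n^3)$ arithmetic operations.

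We also use a capped version. Let $N$ be a sum of independent Bernoulli variables with means $\min(1,Td_l)$, $l\le h$, and put
$$
H_{T,A}(d)=\mathbb E\min\Big\{\frac{T(h+1)}{1+N},\,A\Big\},\qquad \psi_{T,A}=U_{H_{T,A}}.
$$
Given constants $B\ge1$ and $\nu_j>0$, the **capped score** is (3) with $\psi_{T_j,A_j}$ in coordinate $j$, where $T_j=1/(2B^4\nu_j^2)$ and $A_j=4/\nu_j^2$. Both scores are deterministic functions of the data.

### 2.4 D-MMDCP: Debiased Distances in Conformal Prediction

**Algorithm 1 (D-MMDCP).** For a test point $x$ and each class $k$:

1. Put $X_0=x$ and append it to the labeled sample $X_1,\dots,X_n$ of the class.
2. Compute $\tilde S_i=\tilde s\big(X_i;(X_l)_{l\ne i}\big)$ for $i=0,\dots,n$.
3. Set $\tilde p_k(x)=\big(1+\sum_{i=1}^n\mathbb 1\{\tilde S_i\ge\tilde S_0\}\big)/(n+1)$.

Return $\tilde C(x)=\{k:\tilde p_k(x)>\alpha\}$. An empty set declares $x$ an outlier.

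Validity follows from the usual conformal argument.

**Theorem 1.** *For either score, every $F_k$ and $X_0\sim F_k$, we have $\mathbb P\{k\in\tilde C(X_0)\}\ge1-\alpha$.*

*Proof.* The score is symmetric in its reference sample, so $\tilde S_0,\dots,\tilde S_n$ are exchangeable. At most $\alpha(n+1)$ indices $i$ satisfy $\#\{l:\tilde S_l\ge\tilde S_i\}\le\alpha(n+1)$. Hence $\mathbb P\{\tilde p_k(X_0)\le\alpha\}\le\alpha$. ∎

## 3 Theoretical Results for D-MMDCP

**Assumption 3.1.** For some $B\ge1$, the law $F$ is supported in $\mathcal X=\{x:|x_j-\mu_j|\le B\sigma_j\text{ for all }j\}$.

**Assumption 3.2** (for the capped score only). The score is computed with this $B$ and with numbers $\nu_j$ satisfying $\nu_j\le\sigma_j\le B\nu_j$.

These are finite-sample forms of the boundedness and variance conditions of Lin et al., with an almost sure bound in place of a bound in probability. If $|X_{ij}|\le M$ and $\sigma_j^2\ge c_1$, both hold with $B=2M/\sqrt{c_1}$ and $\nu_j=\sqrt{c_1}$, and $\mathcal X\supset[-M,M]^p$. Throughout, $c$ and $C$ are positive constants that depend only on $B$ and may change from line to line.

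No assumption is made on the dependence among features. It enters the bounds through two quantities. Let $v(z)=(z,z^2-1)^\top$, and let $V(x)\in\mathbb R^{2p}$ stack the vectors $v\{(x_j-\mu_j)/\sigma_j\}$. For $X\sim F$, define
$$
\tau=\sup_{\|u\|_\infty\le1}\|\langle u,V(X)\rangle\|_{\psi_1},\qquad
Q(r)=\sup_{b\in\mathbb R}\mathbb P\{b\le s(X)\le b+r\}.
$$
Here $\|\xi\|_{\psi_1}=\inf\{b>0:\mathbb Ee^{|\xi|/b}\le2\}$ is the subexponential norm. We always have $\tau\le Cp$. For independent coordinates, Hoeffding's inequality gives $\tau\le C\sqrt p$.

### 3.1 Theoretical Properties of D-MMDCP

**Theorem 2.** *Suppose Assumption 3.1 holds, and let $t\ge1$.*

*(i) If $t+\log p\le cn$, then with the debiased score, for every $x\in\mathcal X$,*
$$
\mathbb P\Big\{|\tilde p(x)-p_o(x)|>C\,Q\big(\tau\sqrt{t/n}\big)\Big\}\le e^{-t}. \tag{4}
$$

*(ii) If Assumption 3.2 also holds and $t\le cn$, then with the capped score, (4) holds for every $p\ge1$ when $x$ is replaced by an inlier $X_0$.*

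The proof is in Appendix A.2. By conditioning, part (i) applies to any independent random test point in $\mathcal X$, whether inlier or outlier. If $s(X)$ has a density bounded by $\kappa/\tau$, the bound in (4) is at most $C\kappa\sqrt{t/n}$.

**Corollary 1.** *Let $p\ge2$, and suppose the standardized coordinates are independent with densities at most $f_0$. Then both parts of Theorem 2 hold with the bound $Cf_0^2\sqrt{t/n}$.*

*Proof.* The sum of two squared standardized coordinates has density at most $\pi f_0^2$. A sum of $d$ independent variables with densities at most $b$ has density at most $b\sqrt{2/d}$ (Rudelson and Vershynin, 2015, Theorem 1.2). Taking $d=\lfloor p/2\rfloor$ gives $Q(r)\le Cf_0^2r/\sqrt p$. Finally, $\tau\le C\sqrt p$. ∎

With $t=a\log n$, the gap is of order $\sqrt{a\log n/n}$ with probability $1-n^{-a}$. This improves the linear dependence on $a$ in (1). At a fixed confidence level there is no logarithm.

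For the expected gap, pairwise information about the features suffices. Let $\Gamma$ be the covariance matrix of the squared standardized coordinates, and put $\omega^2=\operatorname{tr}(R^2)+\operatorname{tr}(\Gamma^2)$.

**Theorem 3.** *Suppose Assumption 3.1 holds and $1+\log p\le cn$. With the debiased score, an inlier $X_0$ satisfies*
$$
\mathbb E|\tilde p(X_0)-p_o(X_0)|\le C\big\{Q(\omega/\sqrt n)+1/n\big\}.
$$

The proof is in Appendix A.3. In particular, the expected gap is $O(n^{-1/2})$ if the trace condition of Lin et al. holds for both $R$ and $\Gamma$, and $s(X)/\sqrt p$ has a bounded density.

We turn to the prediction sets. Let $G$ be any test law supported in $\bigcap_k\mathcal X_k$, such as a mixture of inliers and outliers. Define $Q_k^G$ as $Q$, but for $s_k(X)$ with $X\sim G$.

**Theorem 4.** *Suppose every class satisfies Assumption 3.1 and $a\log n_k+\log p\le cn_k$, where $a\ge1$. With the debiased score, with probability at least $1-\sum_kn_k^{-a}$, simultaneously for all $\alpha\in(0,1)$,*
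$$
\int|\tilde C(x)\,\triangle\,C_o(x)|\,dG(x)\le\sum_{k=1}^K\Big\{C\,Q_k^G\Big(\tau_k\sqrt{a\log n_k/n_k}\Big)+\frac1{n_k}\Big\}.
$$

The proof is in Appendix A.4. Theorem 3 of Lin et al. compares only the sizes of the two sets, and its bound contains a factor $1/\alpha$.

### 3.2 False Discovery Control of D-MMDCP

When a score is refitted for each test point, the Benjamini–Hochberg (BH) procedure need not control the FDR (Lee et al., 2026). A split variant gives control at the same rate of approximation. For $n\ge8$, use the first $\lfloor n/2\rfloor$ observations of the class as the reference sample in (3). Let $\check p(x)$ be the conformal $p$-value of this score, calibrated on the remaining observations.

**Corollary 2.** *For each class $k$, BH at level $\alpha$ applied to the $m$ values $\check p_k$ has FDR at most $\alpha$ for the hypotheses of membership in class $k$, whatever the distributions. Under the conditions of Theorem 2(i), inequality (4) also holds for $\check p$.*

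The first claim is the theorem of Bates et al. (2023) applied to our score. Both claims are proved in Appendix A.5.

## 4 Comparisons and Lower Bounds

### 4.1 Comparison with MMDCP

The uniform law on $[-1,1]^p$ satisfies all the assumptions of Lin et al. and those of Corollary 1.

**Theorem 5.** *Let $F$ be uniform on $[-1,1]^p$, and let $X_0$ be an inlier. There are absolute constants $c,C>0$ such that, for $n\ge8$ and $p\ge Cn$,*
$$
\mathbb E\{p_o(X_0)-\hat p(X_0)\}\ge c\min\{1,\sqrt p/n\}.
$$
*If $n\to\infty$ and $p/n^2\to\infty$, then $\mathbb P\{\hat p(X_0)>\alpha\}\to0$ for every $\alpha>0$.*

The proof is in Appendix A.6. Inequality (1) would make the expected gap $O(\sqrt{\log n/n})$. It is therefore false as stated when $p/(n\log n)\to\infty$, even with a larger constant. When $p/n^2\to\infty$, the coverage of MMDCP tends to zero.

### 4.2 Comparison with Arbitrary Procedures

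Let $\mathcal P_p(\kappa)$ consist of the laws on $[-2,2]^p$ with
$$
R=I,\qquad \min_j\sigma_j\ge\tfrac14,\qquad Q(\tau u)\le\kappa u\ \text{ for all }u>0.
$$
These laws satisfy the three hypotheses behind (1) uniformly in $\kappa$. They also satisfy Assumptions 3.1 and 3.2 with $B=16$ and $\nu_j=1/4$. A *procedure* $\bar p$ is any measurable, possibly randomized, function of the labeled sample and the test point. It need not be a valid $p$-value.

**Theorem 6.** *There are absolute constants $\kappa_0,c,C>0$ such that the following hold for every $\kappa\ge\kappa_0$ and every procedure $\bar p$.*

*(i) If $p\ge2$, $1\le t\le cn$ and $X_0$ is an inlier, then*
$$
\sup_{F\in\mathcal P_p(\kappa)}\mathbb P\Big\{|\bar p(X_0)-p_o(X_0)|\ge c\min\big(1,\kappa\sqrt{t/n}\big)\Big\}\ge\tfrac18e^{-t/2}.
$$

*(ii) If $p\ge C\,64^n$, there is a point $x\in[-1,1]^p$ for which*
$$
\sup_{F\in\mathcal P_p(\kappa)}\mathbb P\big\{|\bar p(x)-p_o(x)|\ge\tfrac14\big\}\ge\tfrac13 .
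$$
*Here the supremum may be restricted to laws as in Corollary 1 with $f_0=1$.*

The proof is in Appendix A.7. The theorem has three consequences.

First, $e^{-t/2}/8>e^{-t}$ for $t\ge5$. So for $5\le t\le cn$ and every $p\ge2$, the minimax $(1-e^{-t})$-quantile of the inlier gap over $\mathcal P_p(\kappa)$ has exact order
$$
\min\big\{1,\kappa\sqrt{t/n}\big\},
$$
and Theorem 2(ii) attains it.

Second, the same rate is minimax over fixed test points in $[-2,2]^p$ when $\log p\le cn$. By part (ii), this condition cannot be weakened except in its constant.

Third, letting $\kappa\to\infty$ in part (i) shows that no procedure satisfies (1) under its three hypotheses alone. Some measure of concentration, such as $Q$, must appear in the bound.

## 5 Conclusion

D-MMDCP has finite-sample coverage and approximates the oracle conformal $p$-value at the minimax rate. With rough knowledge of the feature scales, the dimension places no restriction on this approximation for inliers. For outliers the boundary is $\log p\asymp n$.

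Our results are theoretical. We have not optimized the constants, and the score costs more to compute than the plug-in score. We do not treat unbounded features, and the exact constant in the threshold for $\log p/n$ remains open.

## Appendix: Proofs

### A.1 Preliminaries

In A.1–A.5 we standardize so that $\mu_j=0$ and $\sigma_j=1$. This leaves the debiased score unchanged. For the capped score it multiplies $T_j$ and $A_j$ by $\sigma_j^2$, after which they satisfy
$$
\frac1{2B^4}\le T\le\frac1{2B^2},\qquad 4\le A\le4B^2. \tag{5}
$$

For $\|u\|_\infty\le1$, the centered variable $\xi=\langle u,V(X)\rangle$ has $\mathbb E|\xi|^l\le l!\,\tau^l$ for every integer $l\ge1$. Summing the exponential series gives
$$
\mathbb Ee^{\lambda\xi}\le e^{2\lambda^2\tau^2}\qquad\text{for }|\lambda|\le1/(2\tau). \tag{6}
$$
The case $l=2$ gives $\tau^2\ge1/2$ and $\operatorname{Var}s(X)\le2\tau^2$. Chebyshev's inequality and a covering of intervals then give
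$$
Q(4\tau)\ge\tfrac12,\qquad Q(\ell r)\le\lceil\ell\rceil Q(r)\quad(\ell,r>0). \tag{7}
$$

**Lemma 1.** *Let $n\ge12$, let $T,A$ satisfy (5), and write $\psi^*=\psi_{T,A}$.*

*(a) On $[-B,B]^{n+1}$, $\psi^*(z;y)$ is a polynomial of degree at most two in each argument. When the other arguments are fixed, the coefficients of $y_l$ and $y_l^2$ are at most $C/n$ in absolute value.*

*Now fix $z,z'\in[-B,B]$. Let $Y=(z',Y_2,\dots,Y_n)$, where the $Y_l$ are independent and identically distributed in $[-B,B]$ with mean $0$ and variance $1$.*

*(b) $\mathbb P\{|\psi(z;Y)-\psi^*(z;Y)|>e^{-cn}\}\le Ce^{-cn}$.*

*(c) There is a function $\varepsilon$ with $|\varepsilon(z,z')|\le Ce^{-cn}$ such that*
$$
\mathbb E\psi^*(z;Y)=z^2-\frac{z^2(z'^2-1)+2zz'}{n}+\varepsilon(z,z').
$$

*Proof.* (a) On the cube we have $Td_l\le1$, so $H_{T,A}$ is affine in each $d_l$. It takes values in $[0,A]$. The function $g(u)=\min\{T(h+1)/(1+u),A\}$ has Lipschitz constant at most $A^2/\{T(h+1)\}$ on $[0,\infty)$. The slope of $H_{T,A}$ in $d_l$ is $T\,\mathbb E\{g(N'+1)-g(N')\}$, where $N'$ omits the $l$-th Bernoulli variable. Its absolute value is thus at most $A^2/(h+1)$.

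The average (2) is unchanged if we replace $y_{\pi(2h+1)}$ by the mean of $y_{\pi(2h+1)},\dots,y_{\pi(3h)}$, and $y_{\pi(2h+2)}$ by the mean of $y_{\pi(3h+1)},\dots,y_{\pi(4h)}$. In each summand, $y_l$ now occurs in at most one of these two means or in one $d_i^\pi$, and nowhere else. In either case its coefficients are $O(1/h)$. Averaging over $\pi$ proves (a).

(b) When every $Td_l\le1$,
$$
H_T(d)=T(h+1)\int_0^1\mathbb E(1-u)^N\,du=\mathbb E\frac{T(h+1)}{1+N}.
$$
This is the negative moment identity of Chao and Strawderman (1972). Fix $\pi$. At least $h-1$ pairs avoid $z'$, and each of them has $\mathbb Ed_l^\pi=1$. After averaging over $Y$, the variable $N$ therefore dominates a $\mathrm{Bin}(h-1,T)$ variable. The cap acts only if $1+N<T(h+1)/4\le T(h-1)/2$. By Chernoff's bound,
$$
\mathbb E|H_T(d^\pi)-H_{T,A}(d^\pi)|\le(h+1)e^{-(h-1)T/8}. \tag{8}
$$

A pair of random entries has half squared difference $d\le2B^2$ with mean $1$, so $\mathbb P(d\ge1/2)\ge1/(4B^2)$. Using disjoint pairs, the range of $Y$ satisfies $\mathbb P(D<1)\le e^{-cn}$. On $\{D\ge1\}$ we have $T\le2/D^2\le2$. Every factor $1-ud_l^\pi$ is nonnegative and nonincreasing on $[0,2/D^2]$, and so
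$$
0\le H_{2/D^2}(d^\pi)-H_T(d^\pi)\le2(h+1)\prod_l(1-Td_l^\pi).
$$
The right side has mean at most $2(h+1)(1-T)^{h-1}$. With (8), this gives $\mathbb E[|\psi-\psi^*|\,\mathbb 1\{D\ge1\}]\le Ce^{-2cn}$. Markov's inequality proves (b).

(c) By (8), we may replace $H_{T,A}$ by $H_T$ at a cost of $Ce^{-cn}$. Put $w'=z'^2-1$. The factor $1-ud_l^\pi$ has mean $1-u$ if its pair avoids $z'$, and mean $1-u-uw'/2$ otherwise. After taking expectations, extend the integral from $[0,T]$ to $[0,1]$. This costs at most $C(h+1)(1-T)^{h-1}$. Now
$$
(h+1)\int_0^1(1-u)^h\,du=1,\qquad(h+1)\int_0^1u(1-u)^{h-1}\,du=\frac1h .
$$
Up to $Ce^{-cn}$, the mean of a summand in (2) is therefore:

- $z^2\{1-w'/(2h)\}$ if $z'$ lies in a pair, which holds for a fraction $2h/n$ of the permutations;
- $z(z-z')$ if $z'$ has position $2h+1$ or $2h+2$, which holds for a fraction $2/n$;
- $z^2$ otherwise.

Averaging proves (c). ∎

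### A.2 Proof of Theorem 2

Put $q=\lceil t\rceil+2\le4t$ and $r=4L\tau\sqrt{q/n}$, where $L=L(B)\ge1$ is fixed in Step 1. By taking $c$ small, we may assume that $n$ is large and $q\le n$. Let $\rho=Q(r)$. By (7),
$$
\tfrac14\sqrt{q/n}\le\rho\le C\,Q\big(\tau\sqrt{t/n}\big). \tag{9}
$$

**Step 1: decomposition.** Consider part (i), with $X_0=x$ fixed. Define $S_i^*$ as $\tilde S_i$, but with $\psi^*=\psi_{1/(2B^2),4}$ in place of $\psi$. Write
$$
\beta(x,x')=\sum_j\{2x_jx_j'+(x_j^2-1)(x_j'^2-1)\}.
$$
For $i\ge1$, Lemma 1(c) gives
$$
\begin{aligned}
\mathbb E(S_i^*\mid X_i)&=s(X_i)-\frac{s(x)-p+\beta(X_i,x)}n+\sum_j\varepsilon_j(X_{ij},x_j),\\
\mathbb ES_0^*&=s(x)+\sum_j\mathbb E\,\varepsilon_j(x_j,X_{1j}).
\end{aligned} \tag{10}
$$
Define
$$
E_0=S_0^*-\mathbb ES_0^*,\qquad E_i=S_i^*-\mathbb E(S_i^*\mid X_i)-\frac{s(X_i)-p+\beta(X_i,x)}n .
$$
Then
$$
\tilde S_i-\tilde S_0=\big(1+\tfrac1n\big)\{s(X_i)-s(x)\}+E_i-E_0+\Delta_i, \tag{11}
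$$
where $\Delta_i$ collects the terms $\varepsilon_j$ and the differences $\tilde S-S^*$. By Lemma 1(b,c), there is $c_0=c_0(B)>0$ such that $\max_i|\Delta_i|\le Cpe^{-c_0n}$ outside an event of probability $Cnpe^{-c_0n}$. Since $r\ge2/\sqrt n$ and $t+\log p\le cn$ with $c$ small,
$$
\mathbb P\big(\max_i|\Delta_i|>r\big)\le e^{-q}. \tag{12}
$$

For $l\ne i$, Lemma 1(a) shows that $S_i^*=a_0+\langle a,V(X_l)\rangle$, where $a_0$ and $a$ depend only on the other observations and $\|a\|_\infty\le C/n$. Reveal the observations one at a time. By independence and $\mathbb EV(X_l)=0$, the Doob increment of $S_i^*$ on revealing $X_l$ is $\langle\mathbb E(a\mid\text{past}),V(X_l)\rangle$. The last term in the definition of $E_i$ is linear in $V(X_i)$, also with coefficients $O(1/n)$.

Hence, for any order that begins with $X_i$, the variable $E_i$ is a sum of $n$ increments $\langle a_l,V(X_l)\rangle$ with $a_l$ predictable and $\|a_l\|_\infty\le L/n$. The same holds for $E_0$ in any order.

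**Step 2: tail bounds.** Let $M$ be a sum of $b\le n$ consecutive increments. By (6), conditionally on everything revealed before them,
$$
\mathbb Ee^{\lambda M}\le\exp(2b\lambda^2L^2\tau^2/n^2)\qquad\text{for }|\lambda|\le n/(2L\tau).
$$
Taking $\lambda=\pm\sqrt{nq}/(2L\tau)$ gives
$$
\mathbb P(|M|>\ell r\mid\text{past})\le2e^{q/2-2\ell q}\le2e^{-\ell q},\qquad \ell=1,2,\dots \tag{13}
$$
If $b\le q$, we take $\lambda=\pm n/(2L\tau)$ instead. Using $e^{-u}\le1/u$ with $u=\sqrt{n/q}$, and then (9), we get
$$
\mathbb P(|M|>r)\le2e^{q/2-2\sqrt{nq}}\le2e^{-\sqrt{nq}}\le2(q/n)^{q/2}\le2(4\rho)^q. \tag{14}
$$

**Step 3: counting changed comparisons.** The event $\mathcal G=\{|E_0|\le r,\ \max_i|\Delta_i|\le r\}$ has probability at least $1-3e^{-q}$. Put
$$
\delta_i=|s(X_i)-s(x)|,\qquad\mathcal A_i=\{\delta_i\le|E_i|+2r\},\qquad W=\sum_{i=1}^n\mathbb 1_{\mathcal A_i}.
$$
On $\mathcal G\setminus\mathcal A_i$, equation (11) shows that $\tilde S_i-\tilde S_0$ and $s(X_i)-s(x)$ are nonzero and have the same sign. Thus $|\tilde p(x)-p_o(x)|\le W/n$ on $\mathcal G$.

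Fix a set $J\subset\{1,\dots,n\}$ of size $q$. For $i\in J$, reveal $X_i$, then the other observations indexed by $J$, then the rest. Write $E_i=E_i'+E_i''$, where $E_i'$ contains the first $q$ increments. By (14), $\max_{i\in J}|E_i'|\le r$ outside an event of probability $2q(4\rho)^q$.

Let $i^*$ be the smallest index maximizing $\delta_i$ over $J$. It is determined by $(X_i)_{i\in J}$. By independence and (7), $\mathbb P(\delta_{i^*}\le\ell r)\le(2\ell\rho)^q$ for integers $\ell\ge1$.

Suppose $(\ell+3)r<\delta_{i^*}\le(\ell+4)r$ with $\ell\ge1$. Then $\mathcal A_{i^*}$ and $|E_{i^*}'|\le r$ force $|E_{i^*}''|>\ell r$. By (13), this has conditional probability at most $2e^{-\ell q}$ given $(X_i)_{i\in J}$. Counting the case $\delta_{i^*}\le4r$ as $\ell=0$, we obtain
$$
\mathbb P\Big(\bigcap_{i\in J}\mathcal A_i\Big)\le2q(4\rho)^q+2\sum_{\ell\ge0}\{2(\ell+4)e^{-\ell}\rho\}^q\le(C_0\rho)^q
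$$
for an absolute constant $C_0\ge4$.

We finish with a binomial moment bound, as in Schmidt et al. (1995). Let $w=\lceil e^2C_0n\rho\rceil$, which is at least $q$ by (9). Then
$$
\mathbb P(W\ge w)\le\frac{\mathbb E\binom Wq}{\binom wq}\le\frac{(en/q)^q(C_0\rho)^q}{(w/q)^q}\le e^{-q}.
$$
So $|\tilde p(x)-p_o(x)|\le e^2C_0\rho$ outside an event of probability $4e^{-q}\le e^{-t}$. With (9), this proves (i).

**Step 4: part (ii).** Condition on $X_0=x$. In coordinate $j$, take $\psi^*$ to be the function used by the capped score, so that $\tilde S_i=S_i^*$.

Each $\varepsilon_j$ is a polynomial of degree at most two in each argument, bounded by $Ce^{-cn}$ on $[-1,1]^2$. Hence
$$
\varepsilon_j(z,z')=e_{0j}+e_{1j}^\top v(z)+e_{2j}^\top v(z')+v(z)^\top e_{3j}\,v(z'),
$$
with all coefficients at most $Ce^{-cn}$ in absolute value. The constants $e_{0j}$ cancel between the two lines of (10), which leaves
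$$
\Delta_i=\sum_j\{e_{1j}+e_{3j}v(x_j)\}^\top v(X_{ij})+\sum_j(e_{2j}-e_{1j})^\top v(x_j).
$$
After enlarging $L$, we absorb the first sum into the first increment of $E_i$. The second sum is $\langle b,V(x)\rangle$, where $b$ is deterministic and $\|b\|_\infty\le L/n$. Its absolute value exceeds $r$ only for $x$ in a set of $F$-probability at most $2e^{-nr/(L\tau)}\le e^{-q}$.

Thus (12) holds for an inlier with no condition on $p$. That condition was used nowhere else, so Steps 2 and 3 prove (ii). ∎

### A.3 Proof of Theorem 3

Write $V_i=V(X_i)$ and $\Lambda_{jl}=\mathbb E\,v(X_{1j})v(X_{1l})^\top$. Splitting $\langle V_0,V_1\rangle$ into its linear and quadratic parts gives
$$
\sum_{j,l}\|\Lambda_{jl}\|_F^2=\mathbb E\langle V_0,V_1\rangle^2\le2\omega^2 .
$$
For fixed $2\times2$ matrices $M_j$ with entries bounded by $b$, it follows that
$$
\mathbb E\Big\{\sum_jv(X_{0j})^\top M_jv(X_{1j})\Big\}^2=\sum_{j,l}\operatorname{tr}(M_j\Lambda_{jl}M_l^\top\Lambda_{lj})\le8b^2\omega^2. \tag{15}
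$$

By symmetry, the expected gap is at most the probability of the event
$$
\mathcal D=\big\{\mathbb 1\{\tilde S_1\ge\tilde S_0\}\ne\mathbb 1\{s(X_1)\ge s(X_0)\}\big\}.
$$
With $\psi^*$ as in Step 1 and $y\in[-B,B]^{n-1}$, expand
$$
\psi^*\{z;(z',y)\}=b_0(y)+b_1(y)^\top v(z)+b_2(y)^\top v(z')+v(z)^\top b_3(y)v(z').
$$
Each coefficient is a fixed linear combination of the nine values at $z,z'\in\{-1,0,1\}$. So $b_1$ and $b_2$ inherit the property in Lemma 1(a) as functions of $y$. Applying Lemma 1(a) to the argument $z'$, at $z\in\{-1,0,1\}$, shows that the entries of $b_3$ are $O(1/n)$.

Let $Y_j=(X_{2j},\dots,X_{nj})$, and let $\zeta\in\mathbb R^{2p}$ stack the centered versions of $(b_1-b_2)(Y_j)$. Let $M_j$ be the centered version of $(b_3-b_3^\top)(Y_j)$, and put $U=\sum_jv(X_{1j})^\top M_jv(X_{0j})$. By Lemma 1(c) and the symmetry of $\beta$,
$$
\mathbb E(S_1^*-S_0^*\mid X_0,X_1)=\big(1+\tfrac1n\big)\{s(X_1)-s(X_0)\}+O(pe^{-c_0n}).
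$$
Therefore
$$
\tilde S_1-\tilde S_0=\big(1+\tfrac1n\big)\{s(X_1)-s(X_0)\}+\langle\zeta,V_1\rangle-\langle\zeta,V_0\rangle+U+\Delta
$$
for a remainder $\Delta$ of the same kind as in (11). Put $r=\omega/\sqrt n\ge n^{-1/2}$. As in (12), $\mathbb P(|\Delta|>r)\le1/n$. Applying (15) conditionally on $X_2,\dots,X_n$ gives $\mathbb EU^2\le C\omega^2/n^2$, so $\mathbb P(|U|>r)\le C/n$.

The Doob decomposition gives $\zeta_j=\sum_{l=2}^nM_{lj}v(X_{lj})$, where the matrices $M_{lj}$ are predictable with entries $O(1/n)$. Orthogonality of the increments and (15) yield $\mathbb E\langle\zeta,V_0\rangle^2\le Cr^2$.

Outside an event of probability $C/n$, the event $\mathcal D$ implies that $|s(X_1)-s(X_0)|\le2r+2|\langle\zeta,V_i\rangle|$ for $i=0$ or $i=1$. These two events have equal probability, and $X_1$ is independent of $(\zeta,X_0)$. By (7),
$$
\mathbb P(\mathcal D)\le\frac Cn+2\,\mathbb E\,Q\big(4r+4|\langle\zeta,V_0\rangle|\big)\le\frac Cn+2Q(r)\Big(5+\frac{4\,\mathbb E|\langle\zeta,V_0\rangle|}r\Big)\le\frac Cn+CQ(r).\qquad∎
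$$

### A.4 Proof of Theorem 4

Fix a class, and use the notation of A.2 with $t=(a+3)\log n$. Call $x$ *good* if $\mathcal G$ holds and $\max_i|E_i|\le r$. By (12) and (13), a fixed $x$ fails to be good with probability at most $(2n+3)e^{-q}\le n^{-a-1}$. By Fubini's theorem and Markov's inequality, the points that are not good have $G$-measure at most $1/n$, with probability at least $1-n^{-a}$.

Let $\ell=\lfloor\alpha(n+1)\rfloor$. A conformal $p$-value exceeds $\alpha$ exactly when at least $\ell$ labeled scores are at least as large as the test score. If $\ell=0$, both procedures accept the class.

Otherwise, let $u$ be the $\ell$-th largest of $s(X_1),\dots,s(X_n)$. For good $x$, (11) shows that the two procedures compare $x$ with $X_i$ in the same way whenever $\delta_i>3r$. So both accept if $s(x)<u-3r$, and both reject if $s(x)>u+3r$. They disagree on a set of $G$-measure at most $Q^G(6r)+1/n$, for all $\alpha$ at once. The covering inequality in (7) also holds for $Q^G$. Applying it and summing over the classes completes the proof. ∎

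### A.5 Proof of Corollary 2

We give the standard leave-one-out argument, as in Marandon et al. (2024), in a form that allows ties. Condition on the reference half. Let $I$ index the calibration half, write $S$ for the scores, and fix a test point $i$ from the class.

Let $R^{(i)}$ be the number of BH rejections after $\check p_i$ is replaced by $0$ and every other $\check p_l$ by
$$
\#\{u\in I\cup\{i\}:S_u\ge S_l\}/(|I|+1).
$$
This changes $\check p_l$ only if $S_l>S_i$. In that case it lowers a value that was at most $\check p_i$. So if $i$ is rejected, only rejected values are lowered, and $R^{(i)}$ equals the actual number of rejections.

Given the other test points and the unordered scores indexed by $I\cup\{i\}$, the number $R^{(i)}\ge1$ is fixed and $\check p_i$ is superuniform. The contribution of $i$ to the FDR is therefore at most
$$
\mathbb E\big[\mathbb 1\{\check p_i\le\alpha R^{(i)}/m\}/R^{(i)}\big]\le\alpha/m .
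$$
Summing over $i$ proves the first claim.

For the second claim, average Lemma 1(c) over $z'$. This gives (11) for $i\in I$, with the factor $1+1/n$ replaced by $1$ and with $E_i=S_i^*-\mathbb E(S_i^*\mid X_i)$. The increments have the same form as before, and those of the calibration points vanish. Steps 2 and 3 of A.2 then bound the distance from $\check p(x)$ to the oracle $p$-value calibrated on $I$. By Hoeffding's inequality, that $p$-value and $p_o(x)$ both lie within $C\sqrt{t/n}$ of $\mathbb P\{s(X)\ge s(x)\}$ with probability $1-e^{-t}$. Inequality (9) absorbs this term. Replacing $t$ by $t+1$ finishes the proof. ∎

### A.6 Proof of Theorem 5

Put
$$
\xi_j=\frac{(X_{0j}-\bar X_j)^2-(X_{1j}-\bar X_j)^2}{\hat\sigma_j^2}.
$$
These variables are independent and identically distributed over $j$. We bound three moments.

*Mean.* By symmetry, $\mathbb E\{(X_{1j}-\bar X_j)^2/\hat\sigma_j^2\}=(n-1)/n$. By independence and Jensen's inequality, $\mathbb E\{(X_{0j}-\bar X_j)^2/\hat\sigma_j^2\}\ge\sigma_j^2\,\mathbb E\hat\sigma_j^{-2}\ge1$. Hence $\mathbb E\xi_j\ge1/n$.

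*Third moment.* We have $|\xi_j|\le4/\hat\sigma_j^2$. The variance $\hat\sigma_j^2$ is the average of the sample variances of all subsamples of size eight. By convexity, $\mathbb E\hat\sigma_j^{-6}$ is at most its value for $n=8$. That value is finite, because for $n=8$ we have $\mathbb P(\hat\sigma_j\le u)\le Cu^7$. So $\mathbb E|\xi_j|^3\le C$.

*Variance.* Condition on the labeled sample. Since $\hat\sigma_j^2\le2$, and $X_{0j}$ is uncorrelated with $X_{0j}^2$, we get $\operatorname{Var}\xi_j\ge\operatorname{Var}(X_{0j}^2)/4>0$.

The Berry–Esseen theorem now gives
$$
b:=\mathbb P\Big(\sum_j\xi_j\le0\Big)\le\Phi(-c\sqrt p/n)+C/\sqrt p .
$$
Also $\mathbb E\hat p(X_0)=(1+nb)/(n+1)$ and $\mathbb Ep_o(X_0)=(1+n/2)/(n+1)$. The difference of these means is at least $c\min(1,\sqrt p/n)-C/\sqrt p$. The last term is absorbed when $p/n$ exceeds a large constant. If $n\to\infty$ and $p/n^2\to\infty$, then $\mathbb E\hat p(X_0)\to0$, and Markov's inequality gives the second claim. ∎

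### A.7 Proof of Theorem 6

**Part (i).** Take $\kappa_0\ge24$, $\eta=6/\kappa\le1/4$ and $d=\lfloor p/2\rfloor$. Let $U$ be uniform on $[-1,1]$, and let $\xi\in\{-1,1\}$ have mean $\theta$, where $|\theta|\le1/4$. Let $\epsilon_1,\dots,\epsilon_p$ be uniform signs. All these variables are independent. Let $F_\theta$ be the law of the vector with
$$
X_j=\epsilon_j\sqrt{1+\xi/2+\eta U}\quad(j\le d),\qquad X_j=\epsilon_j\sqrt{1-\xi/2+\eta U}\quad(d<j\le2d),
$$
and $X_p=\epsilon_p$ if $p$ is odd.

The coordinates are centered and uncorrelated. The variances in the two blocks are $1\pm\theta/2$. Direct calculation gives
$$
s(X)=p-2d+\frac{2d}{1-\theta^2/4}\Big\{1+\eta\Big(U-\frac{\theta}{4\eta}\,\xi\Big)\Big\}. \tag{16}
$$
So $s(X)$ has density at most $1/(4d\eta)$. The standardized coordinates are bounded by $2$, whence $\tau\le5p/\log2\le24d$. Thus $Q(\tau u)\le6u/\eta=\kappa u$, and $F_\theta\in\mathcal P_p(\kappa)$.

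Choose $\theta=\min\{4\eta,\tfrac14\sqrt{t/n}\}$, and put
$$
\gamma=\frac\theta{4\eta}=\min\Big\{1,\frac\kappa{96}\sqrt{t/n}\Big\}\ge\tfrac14\sqrt{t/n}.
$$
Let $P_\pm$ be the law, under $F_{\pm\theta}$, of the latent variables of all $n+1$ observations together with the randomization of $\bar p$. Let $p_o^\pm$ be the two oracle $p$-values of $X_0$.

By (16), $p_o^\pm$ ranks the observations by $U_i\mp\gamma\xi_i$. Almost surely, the two rankings compare $i$ with $0$ differently exactly when $\xi_i\ne\xi_0$ and $|U_i-U_0|<2\gamma$. All these differences have the same direction, which is determined by $\xi_0$. Hence
$$
(n+1)|p_o^+-p_o^-|=\#\{i\ge1:\xi_i\ne\xi_0,\ |U_i-U_0|<2\gamma\}.
$$
Given $(\xi_0,U_0)$, this count is binomial with success probability at least $\gamma/4$. By Chernoff's bound, the event $\mathcal E=\{|p_o^+-p_o^-|\ge\gamma/16\}$ satisfies
$$
P_+(\mathcal E^c)\le e^{-n\gamma/32}\le e^{-\sqrt{nt}/128}\le e^{-2t}\le\tfrac14e^{-t/2}
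$$
when $1\le t\le n/256^2$.

The Kullback–Leibler divergence is
$$
\mathrm{KL}(P_+,P_-)=(n+1)\,\theta\log\frac{1+\theta}{1-\theta}\le8n\theta^2\le t/2 .
$$
We use the inequality $\int\min(dP_+,dP_-)\ge\frac12e^{-\mathrm{KL}(P_+,P_-)}$ (Tsybakov, 2009, Lemma 2.6). On $\mathcal E$, the value $\bar p$ is at distance at least $\gamma/32$ from one of $p_o^\pm$. Therefore
$$
\sum_\pm P_\pm\big\{|\bar p-p_o^\pm|\ge\gamma/32\big\}\ge\int_{\mathcal E}\min(dP_+,dP_-)\ge\tfrac14e^{-t/2}.
$$
One of the two terms is at least $e^{-t/2}/8$, which proves (i).

**Part (ii).** We use two priors with matching moments, following Lepski et al. (1999) and Cai and Low (2011).

For $u\in[1/12,1/3]$, let $f_u$ be the mixture of the uniform densities on $[-1/2,1/2]$ and $[-1,1]$ that gives weight $4(u-1/12)$ to the second. This density is affine in $u$, is bounded by $1$, and has mean $0$ and variance $u$. By the proof of Corollary 1, all products of such densities lie in $\mathcal P_p(\kappa_0)$ for a large absolute $\kappa_0$.

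Put $N=n+1$ and $u_l=1/12+l/(4N)$ for $0\le l\le N$. Let $\Pi_0$ give mass $2^{-n}\binom Nl$ to $u_l$ for even $l$, and let $\Pi_1$ do the same for odd $l$. An $N$-th difference annihilates polynomials of degree at most $n$, so these priors have equal moments up to order $n$.

Under hypothesis $b\in\{0,1\}$, draw the $p$ variances independently from $\Pi_b$, and then draw the labeled sample from the corresponding product density. The function $\prod_{i=1}^nf_u(y_i)$ is a polynomial of degree at most $n$ in $u$. Hence the labeled sample has the same law under both hypotheses.

Let $\lambda_b=\int u^{-1}d\Pi_b(u)\in[3,12]$. By the formula for the $N$-th difference of $1/u$, and $N!\ge(N/3)^N$,
$$
\lambda_0-\lambda_1=2^{-n}\,\frac{N!\,(4N)^{-N}}{\prod_{l=0}^Nu_l}\ge2^{-n}\,12^{-N}3^{N+1}=\tfrac34\,8^{-n}.
$$
So $\delta=(\lambda_0-\lambda_1)/(\lambda_0+\lambda_1)\ge8^{-n}/32$.

Let every coordinate of $x$ equal $\{2/(\lambda_0+\lambda_1)\}^{1/2}\le1$. Under hypothesis $b$, the difference $s(x)-s(X_1)$ is a sum of $p$ independent terms, each bounded by $12$ in absolute value and with mean $(-1)^b\delta$. By Chebyshev's inequality,
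$$
\mathbb P_b\big[(-1)^b\{s(x)-s(X_1)\}\le0\big]\le\frac{144}{p\delta^2}\le\frac1{120}
$$
when $p\ge C\,64^n$.

It follows that $\mathbb E_0\{p_o(x)-1/(n+1)\}\le1/120$ and $\mathbb E_1\{1-p_o(x)\}\le1/120$. Since $n\ge4$, Markov's inequality gives
$$
\mathbb P_0\{p_o(x)>1/4\}\le1/6,\qquad\mathbb P_1\{p_o(x)<3/4\}\le1/6 .
$$
The law of $\bar p(x)$ is the same under both hypotheses. One of the events $\{\bar p(x)\ge1/2\}$ and $\{\bar p(x)<1/2\}$ has probability at least $1/2$. Under hypothesis $0$ in the first case, and hypothesis $1$ in the second, $|\bar p(x)-p_o(x)|\ge1/4$ with probability at least $1/2-1/6=1/3$. The same bound then holds for some $F$ in the support of that prior. ∎

## References

Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Annals of Statistics* 51, 149–178.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

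Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chao, M. T. and Strawderman, W. E. (1972). Negative moments of positive random variables. *Journal of the American Statistical Association* 67, 429–431.

Feng, L., Zou, C., Wang, Z. and Zhu, L. (2015). Two-sample Behrens–Fisher problem for high-dimensional data. *Statistica Sinica* 25, 1297–1312.

Guan, L. and Tibshirani, R. (2022). Prediction and outlier detection in classification problems. *Journal of the Royal Statistical Society, Series B* 84, 524–546.

Lee, J., Popov, I. and Ren, Z. (2026). Full conformal novelty detection. arXiv:2501.02703, version of October 2026.

Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J. and Wasserman, L. (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association* 113, 1094–1111.

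Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Lin, Y., Qian, X., Wu, J., Liu, Q. and Wang, P. (2025). MMDCP: A distribution-free approach to outlier detection and classification with coverage guarantees and SCW-FDR control. arXiv:2511.12016.

Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Annals of Statistics* 52, 157–183.

Moka, S., Kroese, D. P. and Juneja, S. (2019). Unbiased estimation of the reciprocal mean for non-negative random variables. arXiv:1907.01843.

Ro, K., Zou, C., Wang, Z. and Yin, G. (2015). Outlier detection for high-dimensional data. *Biometrika* 102, 589–599.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* 2015, 9594–9617.

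Sadinle, M., Lei, J. and Wasserman, L. (2019). Least ambiguous set-valued classifiers with bounded error levels. *Journal of the American Statistical Association* 114, 223–234.

Schmidt, J. P., Siegel, A. and Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics* 8, 223–250.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
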